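# Too Many Types in an Event Study

Claude

*Autonomous unpublished manuscript*

**Abstract.** The type-specific diff-in-diff estimator classifies units by $K$-means on pretreatment trends and estimates a treatment effect for each type. We ask what happens when $K$ exceeds the true number of types. With $n$ units and $T$ classification periods, where $\log n\ll T\ll n$, every estimated type lies inside a true type. Nevertheless, in Gaussian autoregressive designs with type-specific parallel trends and a constant treatment effect, the estimates differ across types by the exact order $\max\{T^{-3/2},\,n^{-1/3}T^{-1/6}\}$. This dominates the standard error, so the test of equal effects rejects with probability tending to one. Leaving a gap between the classification window and the event restores valid inference. We find the necessary and sufficient length of the gap.

**Keywords**: event-study, difference-in-differences, $K$-means clustering, overspecification, post-clustering inference

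**JEL classification codes**: C12, C23, C38

## 1 Introduction

Event studies often involve units whose untreated outcomes follow different trends. Shin (2024) handles this by assuming parallel trends only within finitely many latent types. The types are recovered by $K$-means on first-differenced pretreatment outcomes, and a diff-in-diff estimate is computed within each. Comparing the estimates documents treatment effect heterogeneity. When the number of types is known, the procedure is valid even if the pretreatment period is far shorter than the cross-section.

In practice the number of types is unknown, and erring upward looks safe: a surplus type should merely divide a true type into comparable parts. In this paper, we ask whether it is safe. To illustrate the issue, let $U_{it}$ be the error in the untreated outcome and let $D_i$ indicate treatment at $t=0$. For a subset $A$ of one true type, the diff-in-diff bias is
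$$
\mathbf E[U_{i0}-U_{i,-1}\mid A,D_i=1]-\mathbf E[U_{i0}-U_{i,-1}\mid A,D_i=0].
$$
Parallel trends sets this to zero when $A$ is the whole type. A surplus type, however, is selected on past errors, and the two cohorts need not revert to the mean by the same amount.

A long pretreatment period might be expected to remove this bias, since the classifier then puts little weight on the periods next to the event. With $T$ classification periods, splitting a type along the leading principal component of its errors gives a bias of order $T^{-3/2}$ in our designs. This suggests that $T\gg n^{1/3}$ is enough. We show that it is not.

We have three results. Firstly, an overspecified classifier does not mix true types, and the information criterion in Shin (2024) selects the largest permitted number of types whenever $T\log n/n\to0$. Secondly, in two Gaussian designs with a constant treatment effect, the spurious heterogeneity, measured in standard errors, has the exact order
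$$
\max\left\{(n/T^3)^{1/2},\ (n/T)^{1/6}\right\}.
$$
It diverges throughout $T=o(n)$. In one of the designs, pretrend tests cannot detect the problem. Thirdly, we characterize how many periods must be withheld from the classifier to restore inference. For $T\ge n^{1/4}$ and autoregressive coefficient $\rho$, the threshold is $\log(n/T)/(6\log(1/\rho))$.

This paper contributes to the literature on grouped panels with too many groups. Bonhomme and Manresa (2015, supplement) give an example in which the common coefficient remains consistent while the group effects have bias of order $T^{-1/2}$. They also note that their information criterion may be conservative when $T/n\to0$. Liu, Shang, Zhang and Zhou (2020) prove consistency and a no-mixing property for overspecified models with finite-dimensional group parameters. Our Theorem 1 is a counterpart for unrestricted trend paths. More recently, Nishi and Okui (2026) allow a misspecified number of groups with $T$ fixed, and Lan, Kallus and Chou (2026) describe the population target of a misspecified latent-class model in randomized experiments. To our knowledge, the treated-control contrast within a surplus type has not been analyzed as $n$ and $T$ grow together. Its $(n/T)^{1/6}$ term is absent from a population calculation.

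This paper also relates to work on regression to the mean after matching (Daw and Hatfield, 2018) and on inference after clustering (Chen and Witten, 2023; Patton and Weller, 2023). Here the cohorts have identical mean trends within type, and the tested outcome change is not an input to the classifier. Separating classification and testing in time is an idea of Patton and Weller (2023), among others. Our contribution on that point is the sharp length of the separation. The proofs draw on the link between $K$-means and principal components (Tarpey, Li and Flury, 1995). Invariance has been used to obtain lower bounds for principal components by Wahl (2022).

Section 2 presents the model and Section 3 the estimator. Section 4 states the main results, and Section 5 extends them. All proofs are in the Appendix.

## 2 Model

We observe $Y_{it}$ for $i=1,\dots,n$ and $t=-T_0-1,\dots,T_1-1$, together with a treatment timing $E_i\in\{0,\dots,T_1-1,\infty\}$. The potential outcome under timing $e$ is $Y_{it}(e)$, and $Y_{it}=Y_{it}(E_i)$.

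**Assumption 1** (Type-specific parallel trend). Units are iid. The latent type $k_i$ takes each value in $\{1,\dots,K_0\}$ with positive probability, and the law of $(k_i,E_i)$ does not depend on $n$. We have $Y_{it}(e)=Y_{it}(\infty)$ for $t<e$, and
$$
Y_{it}(\infty)=\alpha_i+\gamma_t(k_i)+U_{it},\qquad \mathbf E[U_{it}\mid k_i,E_i]=0.
$$

The researcher may withhold the last $g\ge0$ pretreatment differences from the classifier, where $g$ can depend on $n$. Shin (2024) uses $g=0$. With $T=T_0-g$, the classifier receives
$$
X_i=\big(Y_{i,-g-s}-Y_{i,-g-s-1}\big)_{s=1}^T=\delta(k_i)+x_i .
$$
Here $\delta(k)$ collects the differences of $\gamma_t(k)$, and $x_i$ collects those of $U_{it}$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 2.** There is a constant $M$ such that:

- **a.** (separated types) The entries of $\delta(k)$ are bounded by $M$, and $|\delta(k)-\delta(k')|^2\ge T/M$ for $k\ne k'$.
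- **b.** (sub-Gaussian, nondegenerate errors) $\mathbf E\exp(u^\top x_i)\le\exp(M|u|^2)$ for all $u$, and $\mathbf E|x_i|^2\ge T/M$.
- **c.** (long but not too long pretreatment) $T/\log n\to\infty$ and $T/n\to0$.

For exact rates, we use Gaussian autoregressive errors, as in the simulations of Shin (2024), and let their second moments depend on the cohort.

**Assumption 3** (Constant effect, Gaussian errors). $E_i\in\{0,\infty\}$, and $D_i=\mathbf 1\{E_i=0\}$ satisfies $0<\Pr\{D_i=1\mid k_i\}<1$. The treatment effect $Y_{i0}(0)-Y_{i0}(\infty)$ is a constant $\beta$. Moreover,
$$
U_{it}=\sigma_{D_i}V_{it}\quad(t<0),\qquad U_{i0}=\rho_{D_i}U_{i,-1}+\sigma_{D_i}\sqrt{1-\rho_{D_i}^2}\;\eta_i ,
$$
with $\sigma_d>0$ and $|\rho_d|<1$. The process $V_{it}$ is a stationary Gaussian AR(1) with mean zero, unit variance and coefficient $\rho\in[0,1)$. The variable $\eta_i$ is standard normal, and $\{V_{it}\}_t$, $\eta_i$ and $(k_i,D_i)$ are mutually independent.

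Assumption 3 implies Assumption 2-b. Let $K$ be the fixed number of types that the researcher fits. We consider two designs.

- **Design V** (variances differ): $\sigma_0\ne\sigma_1$, $\rho_0=\rho_1=\rho$, and $K=K_0+1$.
- **Design P** (persistence at the event differs): $\sigma_0=\sigma_1$, $\rho_0\ne\rho_1$, and $K$ is any integer above $K_0$.

Design V is ordinary heteroskedasticity, which arises when treated and control units differ in size (Ferman and Pinto, 2019). In Design P the pretreatment errors have the same law in both cohorts and satisfy the mixing condition of Shin (2024). In Design V they satisfy it within each cohort.

## 3 Estimation

The first step solves
$$
Q_K=\min_{\{A_1,\dots,A_K\}}\sum_{k=1}^K\sum_{i\in A_k}|X_i-\bar X_{A_k}|^2
$$
over partitions of the units, with ties broken by a fixed ordering of the partitions. We call the minimizing sets *clusters*, to distinguish them from true types. The information criterion in Shin (2024) is
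$$
\hat K=\arg\min_{K\le K_{\max}}\left\{\frac{Q_K}{nT}+\frac{Q_{K_{\max}}}{nT}\cdot\frac{KT+n}{nT}\log(nT)\right\}.
$$

In the second step, $\hat\beta(k)$ is the treated-minus-control difference in the mean of $Y_{i0}-Y_{i,-1}$ within cluster $k$. Its usual variance estimator is $\hat v_k=\hat s_{k1}^2/n_{k1}+\hat s_{k0}^2/n_{k0}$. Here $n_{kd}$ is the number of cohort-$d$ units in the cluster and $\hat s^2_{kd}$ is the sample variance of their outcome changes. We measure estimated heterogeneity by
$$
S=\max_k\hat\beta(k)-\min_k\hat\beta(k).
$$
The *homogeneity test* compares $\min_b\sum_k(\hat\beta(k)-b)^2/\hat v_k$ with a $\chi^2_{K-1}$ critical value.

## 4 Asymptotic Theory

We begin with classification. We abbreviate "with probability approaching one" as w.p.a.1.

**Theorem 1.** *Let Assumptions 1–2 hold and fix $K\ge K_0$. There is $c>0$ such that, w.p.a.1, every cluster has at least $cn$ units and is contained in one true type. If also $T\log n/n\to0$, then $\hat K=K_{\max}$ w.p.a.1 for every fixed $K_{\max}$.*

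Thus the failure described next is not caused by misclassification. Write $B_n\asymp_p b_n$ when both $B_n/b_n$ and $b_n/B_n$ are $O_p(1)$. Set $0^0=1$ and
$$
r_n=\max\{T^{-3/2},\ n^{-1/3}T^{-1/6}\}.
$$

**Theorem 2.** *Let Assumptions 1–3 hold. For every fixed $K\ge K_0$,*
$$
\max_k|\hat\beta(k)-\beta|=O_p\big(n^{-1/2}+\rho^gr_n\big).
$$
*In Designs V and P this order is exact:*
$$
S\asymp_p n^{-1/2}+\rho^gr_n .
$$

**Corollary 1.** *Let Assumptions 1–3 hold, with Design V or P. The rejection probability of the homogeneity test converges to its nominal level if and only if $\rho^g\sqrt n\,r_n\to0$. It converges to one if $\rho^g\sqrt n\,r_n\to\infty$, and in particular if $g=0$.*

By Theorem 1, when $T\log n/n\to0$, the corollary also applies to the procedure that uses $\hat K$, with $K_{\max}$ in the role of $K$. There is no conflict with the theorems of Shin (2024), which take the number of types as known.

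The rate can be understood as follows. Differenced errors have the most variance at the highest frequency, so surplus clusters sort units by sawtooth patterns. The $l$-th principal component has covariance of order $l/T^{3/2}$ with the last error in the window. Using $j$ leading components costs $j^2/T^2$ in the population criterion and gains $\sqrt{j/n}$ from sampling noise. These balance at $j=(T^4/n)^{1/3}$. Hence $r_n=j_n/T^{3/2}$, where
$$
j_n=\max\{1,(T^4/n)^{1/3}\}.
$$

*Remark 1.* If $\rho=0$, withholding one period suffices. If $\rho>0$ and $T\ge n^{1/4}$, the test is valid if and only if
$$
g-\frac{\log(n/T)}{6\log(1/\rho)}\to\infty .
$$

*Remark 2.* In Design P, treatment is independent of all pretreatment differences given the true type. By Theorem 1, any test of pretrends that permutes treatment within clusters rejects with probability at most its level plus $o(1)$. Such a test gives no warning.

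*Remark 3.* The restriction $K=K_0+1$ in Design V is used only in Lemma 2(c), which needs some true type to be cut into exactly two clusters. We have not proved the lower bound under unequal variances for larger $K$.

## 5 Extensions

### 5.1 Constant slopes

When trends are linear, one may impose a constant slope, as the application in Shin (2024) does. The classifier is then $K$-means on the scalar $\sum_sX_{is}$. The errors telescope, so the last period never loses its influence.

**Proposition 1.** *Let Assumptions 1–3 hold, with Design V or P. Suppose each $\delta(k)$ has equal entries and the constant-slope classifier is used. Then $S\asymp_p n^{-1/2}+\rho^g$. In Design V with $g=0$, of the two clusters that share a true type, the steeper one has the larger estimate w.p.a.1 if $\sigma_0>\sigma_1$, and the smaller estimate w.p.a.1 if $\sigma_0<\sigma_1$.*

Without a gap, the estimator is therefore inconsistent, and it produces a systematic relation between pretrends and effects. We make no claim that this explains any particular empirical finding.

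### 5.2 Other classifiers

The lower bound does not depend on finding the global minimum.

**Proposition 2.** *Let Assumptions 1–3 hold, with Design P and $K_0=1$. Consider any classifier that is a function of the distances $|X_i-X_{i'}|$ and of independent randomization. Suppose that, w.p.a.1, its clusters 1 and 2 each have at least $cn$ units and their mean vectors are at least $c$ apart, for some $c>0$. Then, for some $c'>0$,*
$$
\liminf_n\Pr\big\{|\hat\beta(1)-\hat\beta(2)|\ge c'\rho^gr_n\big\}\ge 3/32 .
$$

The iterative $K$-means algorithm from random initial assignments is a function of distances and randomization, and so is hierarchical clustering.

### 5.3 General errors and staggered adoption

A somewhat longer gap works without Assumption 3. Fix $0\le e\le t$ and let $\Delta_i=Y_{it}-Y_{i,e-1}$. Within each cluster, compare the mean of $\Delta_i$ in cohort $e$ with its mean among never-treated units.

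**Proposition 3.** *Let Assumptions 1–2 hold and fix $K\ge K_0$. Suppose that, given $(k_i,E_i)$, the variable $\Delta_i$ has a fixed law with finite positive variance, and the law of $(X_i,\Delta_i)$ is within $o(1/n)$ in total variation of the product of its marginals. Suppose the two cohort counts in every cluster diverge in probability. Center each estimate at the ATT, for cohort $e$ and time $t$, of the true type containing its cluster. Then the $K$ studentized estimates converge jointly to independent standard normals.*

The total variation condition holds with $g\ge C\log n$ and $C$ large if, given type and cohort, the errors are geometrically $\beta$-mixing and independent of the treatment effects. When $K=K_0$, the gap has no asymptotic cost, since Theorem 1 gives exact recovery of the types.

## 6 Conclusion

Type-specific parallel trends does not carry over to subsets of a type chosen by $K$-means. Surplus types can therefore display significant treatment effect heterogeneity when there is none, and a longer pretreatment period does not cure this as long as $T=o(n)$. Withholding logarithmically many periods from the classifier does. Our results give asymptotic orders. The limiting distribution of the spurious heterogeneity remains open.

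---

# APPENDIX

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change between lines.

## A Proof of Theorem 1

Let $x$ be the $n\times T$ matrix with rows $x_i^\top$. Standard sub-Gaussian bounds (Vershynin, 2018, Chapter 4) give, w.p.a.1,
$$
\|x\|_{op}\le C\sqrt n,\qquad \max_i|x_i|\le C\sqrt T,\qquad \max_{i,k,k'}|x_i^\top(\delta(k)-\delta(k'))|\le C\sqrt{T\log n}.\tag{1}
$$
For a fixed set $A$ of $q$ units, a net argument gives $\Pr\{q|\bar x_A|^2>C(T+s)\}\le e^{-s}$. Take $s=3q\log(en/q)$ and a union bound over sets. Then, w.p.a.1,
$$
|A|\,|\bar x_A|^2\le C\big(T+|A|\log(en/|A|)\big)\quad\text{for all nonempty }A.\tag{2}
$$
By Chebyshev's inequality and $T=o(n)$, w.p.a.1 we also have $\|x\|_F^2\ge cnT$ and $\max_s\sum_iX_{is}^4\le Cn$, and each type has at least $c_0n$ units for some $c_0>0$. We work on these events.

*Step 1: each added cluster gains $cn$.* Fix any $K\ge1$ and an optimal partition. Projecting out both cluster and type indicators shows that
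$$
Q_K\ge\|x\|_F^2-(K+K_0)\|x\|_{op}^2\ge cnT .
$$
Hence some cluster $A$ and coordinate $s$ have residuals $e_i=X_{is}-\bar X_{As}$ with $\sum_Ae_i^2\ge cn$. Since $\sum_Ae_i^4\le Cn$, Hölder's inequality gives $\sum_A|e_i|\ge cn$. Splitting $A$ by the sign of $e_i$ lowers the criterion by at least $(\sum_A|e_i|)^2/n$. Thus
$$
Q_{K+1}\le Q_K-cn.\tag{3}
$$
Each added cluster lowers $Q_K/(nT)$ by at least $c/T$ and raises the penalty by $O_p(\log n/n)$. This proves the claim about $\hat K$.

Merging two clusters costs at most $n$ times the squared distance between their centers. So (3) also shows that optimal centers are at least $c$ apart.

*Step 2: clusters are large.* Let $K\ge K_0$, and let $G$ be the matrix whose $i$-th row is the fitted center of unit $i$ minus $\delta(k_i)$. Its rank is at most $2K$. Since $Q_K\le\|x\|_F^2$,
$$
\|G\|_F^2\le2\langle x,G\rangle\le2\sqrt{2K}\,\|x\|_{op}\|G\|_F,\qquad\text{so}\qquad\|G\|_F^2\le Cn.\tag{4}
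$$
Call a cluster containing the most units of type $k$ the *home* of that type. It has at least $c_0n/K$ such units, so by (4) its center is $\delta(k)+f_k$ with $|f_k|\le C$.

Suppose a cluster $A$ has $q<c_0n/K$ units. It is not a home, and it is nonempty by (3). Let $A^k$ be its type-$k$ part, and reassign each $A^k$ to its home center. The sum of squares of $A$ is at least the total of those of the $A^k$. So the criterion rises by at most
$$
\sum_k|A^k|\,|\bar x_{A^k}-f_k|^2\le C\big(T+q\log(en/q)\big),
$$
using (2). By (3), it rises by at least $cn$. Since $T=o(n)$, it follows that $q\ge cn$.

*Step 3: clusters are pure.* Each cluster now contains at least $cn$ units of some type $k'$. By (4), its center is within $C$ of $\delta(k')$. Take a unit of type $k\ne k'$ and put $v=\delta(k)-\delta(k')$. Its squared distance to that center exceeds its squared distance to its home center by at least
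$$
|v|^2+2v^\top x_i-C(|v|+|x_i|+1)\ge T/M-C\sqrt{T\log n}>0 .
$$
An optimal partition assigns each unit to a nearest center, so this unit is not in the cluster. ∎

## B Proof of Theorem 2

### B.1 Principal components

Let $\Sigma$ be the covariance matrix of $(V_{i,-g-s}-V_{i,-g-s-1})_{s\le T}$. Write its eigenvalues in decreasing order as $\lambda^*(1-h_l)$, where $\lambda^*=4(1-\rho)/(1+\rho)$. Let $z_i\sim N(0,I_T)$ be the standardized principal components, and set $a_l=\mathrm{Cov}(V_{i,-g-1},z_{il})$.

**Lemma 1.** *Uniformly in $l\le T$, we have $h_l\asymp l^2/T^2$ and $|a_l|\asymp l/T^{3/2}$. For fixed $l$, $T^2h_l\to c_\rho l^2$ with $c_\rho>0$.*

*Proof.* We follow the diagonalization of Kac, Murdock and Szegő (1953). Let $R=(\rho^{|s-t|})_{s,t\le T}$. Let $B$ have ones on its first off-diagonals, $B_{11}=B_{TT}=\rho$, and zeros elsewhere. Direct calculation gives
$$
(1-\rho^2)R^{-1}=(1+\rho^2)I-\rho B,\qquad\Sigma=R(2I-B).
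$$
For $\omega\in(0,\pi)$, write $1+\rho e^{\mathrm i\omega}=\varrho e^{\mathrm i\chi}$. Then $\varrho\asymp1$ and $0\le\chi\le C\sin\omega$. The sequence $\phi(s)=(-1)^s\sin(s\omega-\chi)$ satisfies
$$
\phi(s-1)+\phi(s+1)=-2\cos\omega\,\phi(s),\qquad\phi(0)=\rho\phi(1).
$$
It also satisfies $\phi(T+1)=\rho\phi(T)$ when $(T+1)\omega-2\chi=l\pi$. By continuity, this equation has a root $\omega_l=l\pi/(T+O(1))$ for each $l=1,\dots,T$. These roots give all eigenvectors of $B$.

The corresponding eigenvalues of $R$ are $(1-\rho^2)/\varrho^2$, and those of $\Sigma$ are $4(1-\rho^2)\cos^2(\omega_l/2)/\varrho^2$. Therefore
$$
h_l=(1-\rho)^2\sin^2(\omega_l/2)/\varrho^2,
$$
which proves the claims about $h_l$.

Since $|\sin T\omega_l|=|\sin(2\chi-\omega_l)|\le C\sin\omega_l$, summing the trigonometric series gives $\sum_{s\le T}\phi(s)^2=T/2+O(1)$. Also $|\phi(1)|=\sin\omega_l/\varrho$. The covariance of $V_{i,-g-1}$ with the differenced vector is $1-\rho$ times the first column of $R$. Hence
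$$
|a_l|\asymp\frac{\sin\omega_l}{\sqrt T\cos(\omega_l/2)}\asymp\frac{l}{T^{3/2}}.\qquad∎
$$

### B.2 Reduction

Put $H=\mathrm{diag}(h_l)$, $\|v\|_H^2=v^\top Hv\le|v|^2$, and $y_i=\sigma_{D_i}z_i$. After a rotation and rescaling, which do not affect the classifier, $x_i=(I-H)^{1/2}y_i$. With $\kappa_d=1-\rho_d$, Gaussian regression gives
$$
U_{i0}-U_{i,-1}=-\rho^g\kappa_{D_i}a^\top y_i+\xi_i .
$$
Given $\mathcal F=\sigma\{(k_i,D_i,z_i):i\le n\}$, the $\xi_i$ are independent $N(0,\tau_{D_i}^2)$ with $c\le\tau_d\le C$.

By Theorem 1, we may replace the estimated partition by the best $K$-partition that refines the true types. Let $\bar y_{kd}$ be the mean of $y_i$ over cohort $d$ in cluster $k$, and define $\bar\xi_{kd}$ likewise. Means over empty cells are set to zero. When its cells are nonempty, cluster $k$ satisfies
$$
\hat\beta(k)-\beta=-\rho^ga^\top b_k+\bar\xi_{k1}-\bar\xi_{k0},\qquad b_k=\kappa_1\bar y_{k1}-\kappa_0\bar y_{k0}.\tag{5}
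$$

The best refinement depends on the $x_i$ only through their inner products. Flipping the sign of coordinate $l$ for all units preserves both this partition and the law of the data. Consequently:

**(S)** *Let $b$ be $b_k$ or $b_k-b_{k'}$. Given the data up to these flips, the coordinates of $b$ have independent symmetric signs.*

By Lemma 1 and Chebyshev's inequality, $a^\top b=O_p(T^{-1/2}\|b\|_H)$. The same bound holds with $b$ restricted to a set of coordinates determined by the partition.

### B.3 Geometry of the clusters

Condition on the true types, and fix one that is divided into $J$ clusters. There are finitely many types and values of $J$, so we treat both as fixed. Let $P$ be the law of $(D_i,y_i)$ in this type and $P_n$ its empirical law. Under $P$, the vector $y$ is spherically symmetric.

Let $m_k$ be the mean of $x_i$ in cluster $k$, and put $u_k=(I-H)^{1/2}m_k$. Cluster $k$ consists of the units of this type with $y_i$ in the polyhedron
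$$
\mathcal A_k=\{y:\ 2y^\top u_k-|m_k|^2>2y^\top u_{k'}-|m_{k'}|^2\ \text{for all }k'\ne k\}.
$$
Ties do not occur, because moving a tied unit and recomputing the means would lower the criterion. By Appendix A, w.p.a.1, $|m_k|\le C$ and $|m_k-m_{k'}|\ge c$.

Treating the polyhedra as fixed, define
$$
\pi_k=P(\mathcal A_k),\qquad\mu_k=P[y\mid\mathcal A_k],\qquad\mu_{kd}=P[y\mid\mathcal A_k,D=d].
$$
Let $\varepsilon_n=\sqrt{(T/n)\log(n/T)}$. Since $j_n/T\ge(T/n)^{1/3}$, we have $\varepsilon_n=o(j_n/T)$. Also $j_n/T\to0$.

**Lemma 2.** *The following hold, with inequalities understood w.p.a.1.*

*(a) $\pi_k\ge c$, $n_{kd}\ge cn$, and $|\bar y_{kd}-\mu_{kd}|=O_p(\varepsilon_n)$.*

*(b) $\|m_k\|_H$ and $\|b_k\|_H$ are $O_p(j_n/T)$.*

*(c) In Designs V and P, for $k\ne k'$, we have $|\mu_k-\mu_{k'}|\ge c$ and*
$$
b_k-b_{k'}=\theta(\mu_k-\mu_{k'})+O_p(\varepsilon_n)
$$
*in Euclidean norm, for a scalar $\theta$ with $c\le|\theta|\le C$.*

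*Proof of (a).* By Sauer's lemma, polyhedra with at most $K$ facets cut out at most $(en/T)^{CT}$ subsets of the sample. Let $\epsilon_i$ be independent symmetric signs. Given the data, a sum of $\epsilon_i(1,y_i^\top)^\top$ over any one subset is a sub-Gaussian vector with scale at most $\sqrt n+\|y\|_{op}$. Moreover $\mathbf E\|y\|_{op}\le C\sqrt n$. Symmetrization, a net on the unit sphere and the sub-Gaussian maximal inequality give
$$
\sup_{\mathcal A,d}\Big|(P_n-P)\big[(1,y^\top)\mathbf 1\{y\in\mathcal A,D=d\}\big]\Big|=O_p(\varepsilon_n).\tag{6}
$$
With Theorem 1, this yields $\pi_k\ge c$. Membership in $\mathcal A_k$ depends on a projection of $y$ of dimension at most $K$. In that dimension, the two cohort laws are fixed and mutually absolutely continuous. Thus $P(\mathcal A_k,D=d)\ge c$, and (a) follows from (6).

*Proof of (b).* The vector of centers $m=(m_k)$ maximizes $F_n(m)=P_n\max_k(2x^\top m_k-|m_k|^2)$. Define $F$ in the same way with $P$. For $s\ge1$, let
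$$
\mathcal M(s)=\{m:\ |m_k|\le C,\ \|m_k\|_H\le s/T\ \text{for all }k\}.
$$
We claim that
$$
\mathbf E\sup_{\mathcal M(s)}|F_n-F|\le C\sqrt{s/n}.\tag{7}
$$
Symmetrize, write $\max(v,v')=(v+v'+|v-v'|)/2$, and apply the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) repeatedly. This reduces (7) to the class $2x^\top m_k-|m_k|^2$, whose constant term contributes $O(n^{-1/2})$. For the linear term, set $w_l=\min(1,s^2/l^2)$. By Lemma 1, $\sum_lm_{kl}^2/w_l\le C$ on $\mathcal M(s)$. By Cauchy–Schwarz, the linear term contributes at most $C(\sum_lw_l/n)^{1/2}\le C\sqrt{s/n}$. This proves (7).

Let $F_0=P\max_k(2y^\top u_k-|u_k|^2)$. Since $|m_k|^2=|u_k|^2+\|m_k\|_H^2$,
$$
F(m)\le F_0-\sum_k\pi_k\|m_k\|_H^2 .
$$
Rotate the $u_k$ jointly into the first $J$ coordinates, which leaves $F_0$ unchanged, and multiply them by $(I-H)^{-1/2}$. The resulting centers $\tilde m$ lie in $\mathcal M(C)$ and satisfy $F(\tilde m)\ge F_0-C/T^2$. With $\hat s=T\max_k\|m_k\|_H$, the inequality $F_n(m)\ge F_n(\tilde m)$ gives
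$$
c\hat s^2/T^2\le C/T^2+O_p(n^{-1/2})+|F_n(m)-F(m)|.
$$
The first two terms on the right are $O_p(j_n^2/T^2)$, because $n^{-1/2}\le j_n^{3/2}/T^2$. For $s=2^qLj_n$, Markov's inequality and (7) give
$$
\Pr\Big\{\sup_{\mathcal M(2s)}|F_n-F|\ge cs^2/(2T^2)\Big\}\le C(2^qL)^{-3/2}.
$$
Summing over $q\ge0$ and taking $L$ large shows that $\hat s=O_p(j_n)$.

It follows that $|u_k-u_{k'}|^2=|m_k-m_{k'}|^2-\|m_k-m_{k'}\|_H^2\ge c$. Gaussian integration by parts gives
$$
P[y\mathbf 1_{\mathcal A_k}\mid D=d]=\sigma_d^2\sum_{k'\ne k}f_{kk'}\frac{u_k-u_{k'}}{|u_k-u_{k'}|},
$$
where $f_{kk'}\le(\sigma_d\sqrt{2\pi})^{-1}$ is the Gaussian surface measure of the facet. Thus $\|\mu_{kd}\|_H=O_p(j_n/T)$. Part (a) transfers this bound to $b_k$.

*Proof of (c).* The cluster means of $y_i$ are $(I-H)^{-1/2}m_k$, so they are at least $c$ apart. By (6), so are the $\mu_k$. In Design P we have $\mu_{k0}=\mu_{k1}=\mu_k$, and we take $\theta=\kappa_1-\kappa_0$.

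In Design V, $J=2$. The polyhedra are $\{v^\top y>t\}$ and $\{v^\top y<t\}$ for a unit vector $v$, and $|t|\le C$ by (a). The difference between their cohort-$d$ means is $\psi(\sigma_d,t)v$, where
$$
\psi(\sigma,t)=\sigma\lambda(t/\sigma)+\sigma\lambda(-t/\sigma)
$$
and $\lambda$ is the standard normal hazard function. Since $\lambda(s)>\max(s,0)$ and $0<\lambda'<1$, we have $\lambda(s)-s\lambda'(s)>0$. So $\psi$ is strictly increasing in $\sigma$, and $c\le|\psi(\sigma_1,t)-\psi(\sigma_0,t)|\le C$. Labeling the upper cluster $k$,
$$
b_k-b_{k'}=(1-\rho)\big(\psi(\sigma_1,t)-\psi(\sigma_0,t)\big)v+O_p(\varepsilon_n).\tag{8}
$$
Finally, $\mu_k-\mu_{k'}$ is a multiple of $v$ with length between $c$ and $C$. ∎

Lemma 2(b) and (S) give $a^\top b_k=O_p(j_n/T^{3/2})=O_p(r_n)$. With (5) and Lemma 2(a), this proves the upper bound in Theorem 2.

### B.4 An invariant classifier cannot isolate the leading components

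**Lemma 3.** *Let $N\le T$ be a multiple of 4 with $N^3\le LT^4/n$, for a constant $L$. Let $b=\sum_iw_iz_i$. Suppose the weights are unchanged when a common orthogonal map is applied to the first $N$ coordinates of all the $x_i$. There is $\epsilon=\epsilon(L)>0$ such that, for large $n$ and with probability at least $1-3e^{-N}$, at least $N/4$ indices $l\in(N/2,N]$ satisfy*
$$
|b_l|\ge\epsilon N^{-1/2}\Big(\sum_{l'\le N}b_{l'}^2\Big)^{1/2}.
$$

*Proof.* Let $Z$ be the $n\times N$ matrix whose rows are the first $N$ coordinates of $(I-H)^{1/2}z_i$. Its rows are iid centered Gaussian with covariance $\Lambda=\mathrm{diag}(1-h_l)_{l\le N}$. By Lemma 1, $h_N\le C_L\sqrt{N/n}$, which is at most $1/2$ for large $n$. With probability at least $1-2e^{-N}$,
$$
\Gamma:=\|Z^\top Z-nI\|_{op}\le C\sqrt{nN}+nh_N\le C_L\sqrt{nN}\tag{9}
$$
(Vershynin, 2018, Theorem 4.6.1).

Condition on $ZZ^\top$, the remaining coordinates, the types, the cohorts and any independent randomization. This fixes $w$ and $\Gamma$. We can write $Z=Z_0O^\top$ with $Z_0$ fixed, where the orthogonal matrix $O$ has density with respect to Haar measure proportional to
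$$
\exp\left\{-\tfrac12\mathrm{tr}\big[(\Lambda^{-1}-I)\,O(Z_0^\top Z_0-nI)O^\top\big]\right\}.
$$
Multiplying $O$ on the left by a hyperplane reflection changes $O(Z_0^\top Z_0-nI)O^\top$ by a matrix of rank at most two and operator norm at most $2\Gamma$. Since $\|\Lambda^{-1}-I\|_{op}\le2h_N$, the log density changes by at most $4h_N\Gamma$. On (9), this is at most $C_LN$.

If $Z^\top w=0$, there is nothing to prove. Otherwise $v=Z^\top w/|Z^\top w|$ equals $Ov_0$ for a fixed unit vector $v_0$. The density of $v$ at a point is the average of the density of $O$ over the matrices sending $v_0$ to that point. Any two points of the sphere are exchanged by a reflection, which carries one such set of matrices onto the other and preserves its invariant measure. Hence the density of $v$ with respect to the uniform law is at most $e^{C_LN}$.

Under the uniform law, any $N/4$ coordinates have joint density at most $(N/2\pi)^{N/8}$. So the probability that some $N/4$ coordinates are all below $\epsilon_0/\sqrt N$ in absolute value is at most $2^N\epsilon_0^{N/4}$. Choose $\epsilon_0$ so that $e^{C_LN}2^N\epsilon_0^{N/4}\le e^{-N}$. The first $N$ coordinates of $b$ are $\Lambda^{-1/2}Z^\top w$, so the claim holds with $\epsilon=\epsilon_0/\sqrt2$. ∎

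### B.5 The lower bound

We show that
$$
\max_{k,k'}|a^\top(b_k-b_{k'})|\asymp_pr_n.\tag{10}
$$
Only the lower bound remains. Take the first true type with $J\ge2$. By passing to subsequences, it suffices to consider two cases.

*Case 1: $\liminf T^4/n>0$.* Let $b=b_k-b_{k'}$ for the first two clusters of this type. Lemma 2 gives $|b|\ge c$ and $\|b\|_H=O_p(j_n/T)$.

Fix $\eta>0$, and let $N$ be the smallest multiple of 4 above $Lj_n$. We have $\sum_{l>N}b_l^2\le\|b\|_H^2/h_N$. So for $L$ large, $\sum_{l\le N}b_l^2\ge c$ with probability at least $1-\eta$ for all large $n$. Also $N\le T$ and $N^3\le C_LT^4/n$. By Lemmas 1 and 3, outside a further event of probability $3e^{-N}$, at least $N/4$ indices satisfy
$$
|a_lb_l|\ge\tau:=c\epsilon\sqrt N/T^{3/2}.
$$
This event is invariant under the flips in (S).

The inequality of Erdős (1945) states that a sum with independent symmetric signs, having $q$ coefficients of size at least $\tau$, lies in any open interval of length $2\tau$ with probability at most $q^{-1/2}$. Applying it with $q=N/4$ gives
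$$
\Pr\big\{|a^\top b|\le\eta\tau\sqrt{N/4}\big\}\le2\eta+3e^{-N}+2N^{-1/2}.
$$
Here $\tau\sqrt{N/4}\ge c\epsilon r_n$ and $N\ge L$. Taking $\eta$ small and then $L$ large proves (10).

*Case 2: $T^4/n\to0$.* Now $j_n=1$ and $n^{-1/2}=o(T^{-2})$. Let $W=\sum_k\pi_k\mu_k\mu_k^\top$, with eigenvalues $\nu_1\ge\nu_2\ge\cdots$. Then $c\le\nu_1\le C$ and $\nu_l=0$ for $l>J$. Choose an orthogonal $O$ with $OWO^\top=\mathrm{diag}(\nu_l)$, and put $\tilde m_k=(I-H)^{1/2}O\mu_k$.

Completing squares on each $\mathcal A_k$ gives $F(m)\le\mathrm{tr}[(I-H)W]$. Assigning $O\mathcal A_k$ to $\tilde m_k$ and using spherical symmetry gives $F(\tilde m)\ge\sum_l(1-h_l)\nu_l$. Both sets of centers lie in $\mathcal M(s)$ with $s=O_p(1)$. Optimality of $m$ and (7) therefore imply
$$
\sum_lh_l(W_{ll}-\nu_l)=\sum_{q=1}^{T-1}(h_{q+1}-h_q)\sum_{l>q}(W_{ll}-\nu_l)\le o_p(T^{-2}).
$$
Each inner sum is nonnegative, since the eigenvalues of $W$ majorize its diagonal. By Lemma 1, the terms with $q\le J$ give $W_{ll}=\nu_l+o_p(1)$ for $l\le J$. Because $\|W\|_F^2=\sum_l\nu_l^2$, the off-diagonal entries are then $o_p(1)$. The terms with $q\ge J$ sum to $\sum_{l>J}(h_l-h_J)W_{ll}$, and $h_l-h_J\ge ch_l$ for $l>J$. Hence
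$$
\sum_{l>J}h_lW_{ll}=o_p(T^{-2}).\tag{11}
$$

Let $\tilde a$ retain only the first $J$ coordinates of $a$. Then
$$
\sum_k\pi_k(\tilde a^\top\mu_k)^2=\tilde a^\top W\tilde a\ge a_1^2\nu_1-o_p(T^{-3})\ge cT^{-3}.
$$
Since $\sum_k\pi_k\mu_k=0$, some pair has $|\tilde a^\top(\mu_k-\mu_{k'})|\ge cT^{-3/2}$. By Lemma 2(c), the same holds for $b_k-b_{k'}$. For every pair in this type, (11) and $\varepsilon_n=o(1/T)$ show that the remaining coordinates of $b_k-b_{k'}$ have $H$-norm $o_p(1/T)$. By (S), they contribute $o_p(T^{-3/2})$. This proves (10).

Finally, take the pair attaining the maximum in (10). Given $\mathcal F$, the difference of its estimates is $N(\mu,s^2)$ by (5), with $|\mu|=\rho^g|a^\top(b_k-b_{k'})|$ and $s\asymp n^{-1/2}$. For $\eta\le1/2$, we have $\Pr\{|N(\mu,s^2)|\le\eta(|\mu|+s)\}\le C\eta$. The lower bound on $S$ follows. ∎

## C Remaining proofs

**Proof of Corollary 1.** Lemma 2(a) gives $\hat v_k=O_p(1/n)$. If $\rho^g\sqrt n\,r_n\to\infty$, the statistic therefore diverges by Theorem 2. This includes $g=0$, because $\sqrt n\,r_n\ge(n/T)^{1/6}\to\infty$.

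Along a subsequence on which $\rho^g\sqrt n\,r_n$ is bounded, $\rho^g\to0$. Since $n^{-1}\sum_i(a^\top y_i)^2=O_p(1)$, we obtain $\hat s_{kd}^2=\tau_d^2+o_p(1)$. With $\tau_d^2$ in place of $\hat s_{kd}^2$, the statistic is noncentral $\chi^2_{K-1}$ given $\mathcal F$. By (5), its noncentrality lies between constant multiples of $n\rho^{2g}\max_{k,k'}|a^\top(b_k-b_{k'})|^2$. The rejection probability is continuous and strictly increasing in the noncentrality. Both directions now follow from (10). ∎

**Proof of Proposition 1.** The classifier uses $\sum_s\delta_s(k_i)+\zeta_i$, where $\zeta_i=U_{i,-g-1}-U_{i,-T_0-1}$. Within each type this variable has a bounded density. By uniform convergence over intervals, w.p.a.1 every set of at least $n/K$ units has total absolute deviation from its mean of at least $cn$. The sign split then gives (3).

Steps 2–3 of Appendix A now apply in dimension one. In Step 3, the type means are of order $T$ apart, while $\max_i|\zeta_i|=O_p(\sqrt{\log n})$. So the clusters are large and pure, with separated centers.

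Put $s_T^2=2(1-\rho^T)$ and $y_i=\zeta_i/s_T$. Since $\mathbf E[U_{i,-g-1}\mid\zeta_i,D_i]=\zeta_i/2$, equation (5) holds with the scalar $a=s_T/2\asymp1$. The proofs of Lemma 2(a) and (c) apply in dimension one with $H=0$. They give $|b_k|\le C$, and $|b_k-b_{k'}|\ge c$ for clusters sharing a type. The order of $S$ follows as at the end of Appendix B, and the sign follows from (5) and (8). ∎

**Proof of Proposition 2.** Here the $D_i$ are independent of the classifier's inputs. So each $\bar y_{kd}$, for $k=1,2$, is within $O_p(\sqrt{T/n})$ of the mean of $y_i$ in its cluster. Therefore $b=b_1-b_2$ satisfies $|b|\ge c$ w.p.a.1.

We claim that $\|b\|_H\ge cj_n/T$ w.p.a.1. Choose $N$ as the smallest multiple of 4 above $j_n$. If $j_n$ is bounded, use $\|b\|_H^2\ge h_1|b|^2$. If $j_n\to\infty$, either half of $|b|^2$ lies on coordinates above $N$, which gives the claim directly, or Lemma 3 gives it. The constant can be chosen uniformly over subsequences if the exceptional probability is allowed to be any fixed $\eta>0$: use the first bound when $3e^{-N}>\eta$ and the second otherwise.

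Property (S) holds for this classifier. Thus $a^\top b$ is conditionally a sum with independent symmetric signs, with variance at least $cr_n^2$ outside the exceptional event. By the Paley–Zygmund inequality, its square exceeds one tenth of that variance with probability at least $0.27$. Taking $\eta=0.1$ leaves probability above $3/16$. The Gaussian term in (5) has the same sign as $-a^\top b$ with conditional probability $1/2$. ∎

**Proof of Proposition 3.** The law of $(k_i,E_i,X_i,\Delta_i)_{i\le n}$ is within $o(1)$ in total variation of the law under which $\Delta_i$ and $X_i$ are independent given $(k_i,E_i)$. Work under the latter and condition on $(k_i,E_i,X_i)_{i\le n}$.

By Theorem 1, w.p.a.1 each cluster-cohort cell contains iid draws from one of finitely many fixed laws, independently across cells. By Assumption 1, the two means in a cluster differ by the ATT of its true type. The cell sizes diverge, so the central limit theorem and the consistency of the sample variances give the result. ∎
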